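\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm, eucal}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\usepackage[textheight=630pt, textwidth=468pt, centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tnorm}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nA}{\mathcal{A}}
\newcommand{\nH}{\mathcal{H}}
\newcommand{\nR}{\mathcal{R}}
\newcommand{\nF}{\mathcal{F}}
\newcommand{\nE}{\mathcal{E}}
\newcommand{\nT}{\mathcal{T}}
\newcommand{\Pc}{P^{\circ}}
\newcommand{\ii}{\mathrm{i}}
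\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The phase transition for deterministic tight frame measurements]{The exact phase transition for low-rank matrix recovery via deterministic tight frame measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of Gaussian measurements that nuclear norm minimization needs in order to reconstruct a low rank matrix is known precisely. In quantum state tomography and in matrix completion, however, the measurements are structured and often not random at all. We show that the Gaussian phase transition holds for every deterministic measurement map that satisfies a spectral condition. Examples are the rank one measurements given by real equiangular tight frames, by real mutually unbiased bases or by chirp bases, and the sampling of entries along a Ramanujan graph. Consider an $n\times n$ Hermitian matrix with random eigenvectors and random signs whose rank satisfies $n^{\varepsilon}\le r\le n^{1-\varepsilon}$. In the real case it is recovered from $(3+\varepsilon)nr$ such measurements, but not from $(3-\varepsilon)nr$. In the complex case the constant is $6$. The proof determines the smallest norm of a dual certificate.
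\end{abstract}

\maketitle

\section{Introduction}

Nuclear norm minimization reconstructs a matrix of low rank from far fewer linear measurements than it has entries \cite{RFP}. For Gaussian measurement maps, failure turns into success at a sharp threshold which can be computed \cite{CRPW,CR,ALMT}. For Hermitian $n\times n$ matrices of rank $r=o(n)$ it lies at $(3+o(1))nr$ measurements in the real case and at $(6+o(1))nr$ in the complex case. The measurements that can be carried out in quantum state tomography are of a different kind, since they come from tight frames. Building on \cite{KRT,KKRT}, Rauhut and Terstiege \cite{RT} proved that $Cnr$ elements of a uniformly random tight frame suffice. This leaves two questions: which property of the frame is responsible for recovery, and how much is lost by using a concrete frame? For typical matrices we give a sufficient condition in terms of eigenvalues, and we show that under this condition nothing is lost, not even in the constant.

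Let $\FF\in\{\RR,\CC\}$ and $\beta=\dim_\RR\FF$. We write $\nH_n$ for the Euclidean space of Hermitian $n\times n$ matrices over $\FF$, and $h_n$ for its dimension. The Schatten norms are denoted by $\norm{\cdot}_p$, so that $p=1,2,\infty$ give the nuclear, the Frobenius and the operator norm. Given a measurement map
\[
\nA:\nH_n\to\RR^m,\quad Z\mapsto(\tr(A_jZ))_{j=1}^m,
\]
we try to recover $X\in\nH_n$ by solving
\begin{equation}\label{eq:min}
\min_{Z\in\nH_n}\norm{Z}_1\quad\text{subject to }\nA(Z)=\nA(X).
\end{equation}
This problem depends only on the span $\nR$ of the $A_j$. We therefore assume that $A_1,\dots,A_m$ is an orthonormal basis of $\nR$. The following notion does not depend on the choice of this basis.

\begin{definition}\label{def:flat}
Put $d=m/n$. A sequence of measurement maps, with $n\to\infty$, is \emph{spectrally flat} if there is $b=n^{o(1)}\sqrt d$ such that
\begin{enumerate}[(i)]
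\item $\norm{\sum_jA_j^2-d\id}_\infty\le b$,
\item $\norm{\sum_jA_jBA_j-\frac dn\tr(B)\id}_2\le b\norm B_2$ for all $B\in\FF^{n\times n}$,
\item $\norm{\sum_jA_j\otimes A_j}_\infty\le b$ in the case $\FF=\CC$.
\end{enumerate}
\end{definition}

Condition (i) is tightness, and (ii) says that the $A_j$ form a quantum expander \cite{Has}. Condition (iii) excludes, for instance, real measurements of complex matrices, which cannot tell $X$ from $\overline X$. Our main result reads as follows.

\begin{theorem}\label{th:main}
Fix $\varepsilon\in(0,1/2)$ and let $\nA$ be spectrally flat with $n^{1+\varepsilon}\le m\le n^{2-\varepsilon}$. Let $X=O\Lambda O^*$, where $O$ is a Haar distributed orthogonal (if $\FF=\RR$) or unitary (if $\FF=\CC$) matrix, and $\Lambda$ is any real diagonal matrix with $r_+$ positive and $r_-$ negative entries.
\begin{enumerate}[(a)]
\item If $m\ge(1+\varepsilon)\,6\beta n\max(r_+,r_-)$, then with probability tending to one $X$ is the unique solution of \eqref{eq:min}.
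\item If $m\le(1-\varepsilon)\,6\beta n\min(r_+,r_-)$, then with probability tending to one $X$ is not a solution of \eqref{eq:min}.
\end{enumerate}
In particular, if $X$ has rank $r$ and its nonzero eigenvalues carry independent uniform signs, then the phase transition is located at $m=3\beta nr$.
\end{theorem}

Remark~\ref{rem:examples} verifies the hypothesis in several cases. For matrices with random signs the thresholds are $3nr$ elements of any real equiangular tight frame, any $3r$ real mutually unbiased bases, any $6r$ chirp bases in prime dimension, and degree $6r$ for the completion of a real symmetric matrix from the edges of any nonbipartite Ramanujan graph.

That deterministic frames share the Gaussian phase transition was observed numerically for sparse vectors in \cite{MJGD}; for experiments on the matrix transition see \cite{DGM}. The universality theorems for exact recovery in \cite{OT,ASH} require independent random measurements. The results of \cite{DSL} allow nearly deterministic sensing matrices and a random signal, but they concern the error of separably regularized regression. For coefficients in a fixed operator basis, the bounds of \cite{Gro}, and the order-optimal bound for matrix completion in \cite{Yan}, rely on random sampling and do not locate the transition. For sampling along Ramanujan graphs, the guarantees in \cite{BJ} and \cite{BV} are uniform over strongly incoherent matrices, but they need degree of order $r^2$ and $r^3$, respectively. The experiments in \cite{BV} suggest a linear relation for random matrices. To our knowledge, Theorem~\ref{th:main} is the first result that locates the transition of \eqref{eq:min} for a general class of deterministic measurements.

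We derive the theorem from a statement on dual certificates.

\begin{definition}
Let $E\in\nH_n$ have its eigenvalues in $\{0,\pm1\}$. A \emph{certificate} for $E$ is a matrix $Y\in\nR$ that agrees with $E$ on the range of $E$. We let $\mu(E)$ be the infimum of $\norm{Y-E}_\infty$ over all certificates.
\end{definition}

\begin{theorem}\label{th:cert}
Let $\nA$ be as in Theorem~\ref{th:main}. Fix $\kappa\in(0,2/5]$ and put $\omega=m/h_n$ and $k=2\lfloor\kappa\omega n/4\rfloor$. Let $E$ be uniformly distributed among the matrices of rank $k$ having $k/2$ eigenvalues $1$ and $k/2$ eigenvalues $-1$, and let $Q$ be the projection onto its kernel. Then
\[
\mu(E)\longrightarrow\sqrt{\frac{2\kappa}{1-\kappa}}\qquad\text{in probability.}
\]
Moreover, with probability tending to one, $QHQ\ne0$ for all nonzero $H\in\ker\nA$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $k=(1+o(1))\kappa m/(\beta n)$, and the limit in Theorem~\ref{th:cert} crosses the value $1$ at $\kappa=1/3$.

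In case (a) we can choose $\kappa<1/3$ with $k/2\ge\max(r_+,r_-)$. From the columns of $O$ we form $E$ such that $Ex=\pm x$ for the eigenvectors $x$ of $X$ with positive and negative eigenvalues, respectively. With probability tending to one there is a certificate with $\norm{Y-E}_\infty<1$. For $0\neq H\in\ker\nA$ we have $\ip YH=0$. Since $Y-E=Q(Y-E)Q$, it follows that
\[
\norm{X+H}_1\ge\ip{E+\sgn(QHQ)}{X+H}\ge\norm X_1+(1-\norm{Y-E}_\infty)\norm{QHQ}_1>\norm X_1.
\]
In case (b) we choose $\kappa\in(1/3,2/5]$ with $k/2\le\min(r_+,r_-)$, and we form $E$ from $k/2$ eigenvectors of either sign. If $X$ solves \eqref{eq:min}, then $\nR$ contains a subgradient of the nuclear norm at $X$. This is a certificate for $E$ which shows $\mu(E)\le1$. The probability of this event tends to zero.
\end{proof}

Our certificate is the least squares certificate, as used for Gaussian measurements in \cite{CR}. Placing the randomness in the signal and its signs follows \cite{Tro}, and the leave-one-out arguments are in the spirit of \cite{EY}. The main difficulty is that $k$ is comparable to $d$, so that no logarithmic factor can be spared and no perturbation series in $k/d$ can be bounded term by term. In Section~\ref{sec:cond} we impose the constraints $Yv=0$ one vector at a time and show that the remaining space stays spectrally flat. In Section~\ref{sec:cert} this turns the certificate into a sum of small matrices with independent signs. Section~\ref{sec:spec} shows that its spectrum is a semicircle without outliers, and Section~\ref{sec:opt} that no other certificate does better.

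\begin{remark}\label{rem:examples}
Let $a_1,\dots,a_M$ be a tight frame of unit vectors, let $\nR$ be spanned by the $a_ja_j^*$, and put $B_j=a_ja_j^*-\id/n$. Suppose that the Gram matrix $(|\ip{a_j}{a_l}|^2-1/n)$ of the $B_j$ is $\lambda$ times a projection. This holds for equiangular tight frames, where $m=M$, and for $L$ mutually unbiased bases, where $\lambda=1$ and $m=L(n-1)+1$. Then
\[
\sum_jA_jBA_j=\frac Bn+\frac1\lambda\sum_jB_jBB_j=\frac1\lambda\sum_j(a_j^*Ba_j)a_ja_j^*+\Big(\frac1n-\frac M{\lambda n^2}\Big)B,
\]
and $M/\lambda=(m-1)/(1-1/n)$. The first term on the right maps $\id$ to a multiple of $\id$, and it is an orthogonal projection on traceless matrices. So (i) and (ii) hold with $b=4$. In the same way, the norm in (iii) is at most $3+\lambda^{-1}\norm{(\ip{a_j}{a_l}^2)}_\infty$. Now let $n$ be an odd prime and take any $L$ of the chirp bases, whose vectors are $(n^{-1/2}e^{2\pi\ii(lx^2+cx)/n})_x$ with $l$ fixed. By Gauss sums, the off-diagonal blocks of $(\ip{a_j}{a_l}^2)$ are circulant matrices of norm $n^{-1/2}$. Hence (iii) holds with $b=4+\sqrt L$.

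For a regular graph on $n$ vertices and $\FF=\RR$, take the matrices $(e_xe_y^*+e_ye_x^*)/\sqrt2$, where $xy$ runs over the edges. Then $\sum A_j^2=d\id$, and $2d$ is the degree. The map $B\mapsto\sum A_jBA_j$ acts on diagonal matrices as half the adjacency matrix, and it has norm at most $1/2$ on their orthogonal complement. So it suffices that the nontrivial eigenvalues of the graph are at most $n^{o(1)}\sqrt d$ in modulus.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} concerns exact data and typical matrices, so unlike \cite{RT} it is not a uniform guarantee. It is sharp only if $r_+$ and $r_-$ are asymptotically equal. For an arbitrary signature, and in particular for quantum states, part (a) still gives recovery from $(6+o(1))\beta nr$ measurements. This is the optimal order, but it is twice the Gaussian threshold, and we do not close that gap.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

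From now on $\varepsilon$ and $\kappa$ are fixed, and $n$ is large. Note that $n^\varepsilon\le d\le n^{1-\varepsilon}$, that $k\le d$, and that $\omega$ is of order $d/n$. Implicit constants in $\lesssim$ may depend on $\varepsilon$, $\kappa$ and on a fixed exponent $p\ge2$. An event is \emph{negligible} if its probability is $O(n^{-K})$ for every $K$. We write $\xi\prec a$ or $\xi=O_\prec(a)$ if $\{|\xi|>n^\delta a\}$ is negligible for every $\delta>0$. All such estimates are uniform in the indices involved. Every variable of which we take expectations has moments bounded by powers of $n$. For these, $\xi\prec a$ is equivalent to $\norm\xi_{L_p}\le n^{o(1)}a$ for all fixed $p$. For a random matrix we put $\tnorm M_p=(\EE\norm M_p^p)^{1/p}$.

We use three known inequalities.

\emph{Khintchine.} Let $M=\sum_{a,c}g_ah_cM_{ac}$ with independent standard Gaussian vectors $g,h$. A \emph{flattening} of $M$ arises from the array $(M_{ac})$ by attaching each of the indices $a,c$ either to the rows or to the columns. Then $\tnorm M_p$ is at most $Cp$ times the largest Schatten $p$-norm of the four flattenings, and the analogous bound holds for $\sum g_aM_a$; see \cite{HP}, \cite[Section 9.8]{Pis03} and \cite{BLNH}. In dimensions polynomial in $n$ it follows that $\norm M_\infty\prec$ the largest operator norm of a flattening. Likewise $\norm{\sum s_aM_a}_\infty\prec(\sum\norm{M_a}_\infty^2)^{1/2}$ for independent signs $s_a$.

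\emph{Burkholder--Rosenthal} \cite{JX}. For self-adjoint martingale differences $N_s$, with $\EE_s$ the expectation given the past,
\begin{equation}\label{eq:burk}
\tnorm{\textstyle\sum N_s}_p\lesssim\big(\sum\tnorm{\EE_sN_s^2}_{p/2}\big)^{1/2}+\big(\sum\tnorm{N_s}_p^p\big)^{1/p}\lesssim\big(\sum\tnorm{N_s}_p^2\big)^{1/2}.
\end{equation}

\emph{Maurey--Pisier} \cite[Theorem 2.2]{Pis86}. If $G,G'$ are independent standard Gaussian vectors, $f$ is smooth and $\nu$ is a seminorm, then $\norm{\nu(f(G)-\EE f(G))}_{L_p}\le\frac\pi2\norm{\nu(df(G)G')}_{L_p}$.

Below, $n/2\le n'\le n$, and $\FF^{n'}$ is regarded as a real Euclidean space. We write $\Lip Z$ for the norm of the differential of $Z$ at $G$. This is a random variable.

\begin{lemma}\label{lem:lip}
Let $G,G'$ be independent standard Gaussian elements of $\FF^{n'\times q}$, $q\le2$. Let $Z,Z'$ be bounded odd functions of $G$ with values in $\FF^{n'\times q}$, smooth where $G$ has full rank. For every seminorm $\nu$ and every real bilinear map $\Theta$ into a normed space,
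\begin{align*}
\norm{\nu(Z)}_{L_p}&\lesssim\norm{\Lip Z}_{L_p}\norm{\nu(G)}_{L_p},\\
\norm{\Theta(Z,Z')-\EE\Theta(Z,Z')}_{L_p}&\lesssim\norm{\Lip Z}_{L_{2p}}\norm{\Lip Z'}_{L_{2p}}\norm{\Theta(G,G')}_{L_{2p}}.
\end{align*}
If $q=1$ and $v$ is uniform on the sphere, then $\norm{\Theta(v,v)-\EE\Theta(v,v)}_{L_p}\lesssim n^{-1}\norm{\Theta(G,G')}_{L_p}$.
\end{lemma}

\begin{proof}
The Maurey--Pisier inequality applies, because its proof uses smoothness only along the path $G\cos\theta+G'\sin\theta$, which almost surely has full rank. If $L$ is a linear contraction, then $LG'$ is a conditional expectation of a standard Gaussian vector, so $\EE\nu(LG')^p\le\EE\nu(G')^p$. This gives the first bound. For the second, the differential is $\Theta(dZ\,G',Z')+\Theta(Z,dZ'\,G')$. In the first summand we remove $dZ$ by the same argument and H\"older's inequality, and then apply the first bound to $Z'$ with $G'$ fixed. The second summand is symmetric. Finally, for $v=G/|G|$ we have $\EE(\Theta(G,G)\mid v)=\beta n'\Theta(v,v)$. So the last bound follows from Jensen's inequality and the Maurey--Pisier inequality.
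\end{proof}

The polar factor $U=G(G^*G)^{-1/2}$ has Haar distributed orthonormal columns. Its differential is bounded by a constant divided by the smallest singular value of $G$, so $\Lip U\prec n^{-1/2}$.

For an operator $M=\sum_aY_a\ip{Y_a'}{\cdot}$ on $\nH_{n'}$ we define
\[
M^\Gamma=\sum_aY_a\otimes Y_a',\qquad\Psi_M(B)=\sum_aY_aBY_a',\qquad D(M)=\Psi_M(\id),
\]
where $M^\Gamma$ acts on $\FF^{n'}\otimes_\RR\FF^{n'}$. These objects depend only on $M$, and $\Psi_M$ is completely positive if $M\ge0$. One has $\norm{\Psi_M(B)}_2\le\norm{M^\Gamma}_\infty\norm B_2$, $\norm{M^\Gamma}_2=\beta\norm M_2$ and $\norm{D(M)}_1\le\norm M_1$. If $M=LKL^*$, where $L$ maps some Hilbert space into $\nH_{n'}$, then the operator Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\norm{M^\Gamma}_\infty\le\norm K_\infty\norm{D(LL^*)}_\infty,\qquad\norm{\Psi_M(B)}_\infty\le\norm K_\infty\norm{D(LL^*)}_\infty\norm B_\infty.
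\end{equation}
For the identity operator, $\Psi_{\id}(B)$ equals $\tr(B)\id$ if $\FF=\CC$, and $\frac12(\tr(B)\id+B^T)$ if $\FF=\RR$.

Let $P$ be the projection onto a subspace of $\nH_{n'}$ and let $\omega'\in[\omega/2,\omega]$. We call the subspace \emph{$b$-flat} (with respect to $\omega'$) if
\[
\Pc=P-\omega'\id\quad\text{and}\quad\Xi=(\Pc)^\Gamma\quad\text{satisfy}\quad\norm\Xi_\infty\le b,\quad\norm{D(\Pc)}_\infty\le b.
\]
For $\FF=\CC$, the operator $P^\Gamma$ is the direct sum of $\sum A_j\otimes A_j$ and $\sum A_j\otimes\overline{A_j}$, and the first summand of $\id^\Gamma$ is the flip. Thus in both cases Definition~\ref{def:flat} implies that $\nR$ is $(b+2)$-flat with respect to $\omega$.

For the rest of this section consider a $b$-flat subspace, where $b=n^\delta\sqrt d$ and $0<\delta\le\varepsilon/100$. We will use
\begin{equation}\label{eq:square}
(\Pc)^2=(1-2\omega')P+\omega'^2\id=(1-2\omega')\Pc+\omega'(1-\omega')\id,\qquad\norm{D((\Pc)^2)}_\infty\lesssim d.
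\end{equation}
Put $x\odot y=\frac12(xy^*+yx^*)$, also for matrices $x,y$ with two columns. Consider the real four-linear form
\[
\phi(x,y,u,w)=\ip{x\odot y}{\Pc(u\odot w)}=\ip{x\otimes u}{\Xi(y\otimes w)}.
\]
It is symmetric within each of the pairs $(x,y)$ and $(u,w)$, and under their exchange. When its arguments serve as indices, they run over a real orthonormal basis of $\FF^{n'}$. The flattening $(x,y\mid u,w)$ of $\phi$ has norm at most $2$, and the two other splittings into pairs give $\Xi$. The flattenings with one index on one side and three on the other have norm $O(\sqrt d)$, because $\sum_{y,u,w}\phi(x,y,u,w)^2=\beta\ip x{D((\Pc)^2)x}$.

For $U$ with orthonormal columns, let $\Pi$ be the projection onto the tangent space $\{Z\odot U\}$, that is,
\[
\Pi B=UU^*B+BUU^*-UU^*BUU^*=((2-UU^*)BU)\odot U.
\]
Let $\Pi^\perp=\id-\Pi$. For a unit vector $v$ put $L_vB=vv^*B+Bvv^*$.

\begin{lemma}\label{lem:basic}
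Let $g,h$ be independent standard Gaussian vectors, let $v$ be uniform on the sphere, and let $U$ be Haar distributed with $q\le2$ columns.
\begin{enumerate}[(a)]
\item $\norm{\Pc(g\odot h)}_\infty\prec b$ and $\norm{\Pc(vv^*)}_\infty\prec n^{-1/2}$.
\item $\norm{\Pi\Pc\Pi}_\infty\prec b/n$. If $q=1$, then $\tnorm{\Pi\Pc\Pi}_p\lesssim n^{-1}(\norm\Xi_p+\norm{D(\Pc)}_p+n^{2/p}\sqrt d)$.
\item $\norm{D(\Pc L_v\Pc)}_\infty\prec b^2/n$ and $\norm{D(\Pc\Pi\Pc)}_\infty\prec b^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is the Khintchine inequality. By Lemma~\ref{lem:lip}, $\Pc(vv^*)$ differs by $O_\prec(b/n)$ from its mean $\Pc(\id)/n'$, whose Frobenius norm is $O(n^{-1/2})$.

(b) By the formula for $\Pi$ it suffices to bound the matrices $(\phi(x,u,y,u'))_{x,y}$ for columns $u,u'$ of $U$. The mean is $D(\Pc)/(\beta n')$ if $u=u'$, and zero otherwise. Lemma~\ref{lem:lip} and the Khintchine inequality bound the fluctuation.

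(c) We have $\Pc L_v\Pc=2\sum_aY_a\ip{Y_a}\cdot$ with $Y_a=\Pc(a\odot v)$. Hence $D(\Pc L_v\Pc)=2MM^T$ for $M=(\phi(x,y,a,v))_{x,(y,a)}$, and $\norm M_\infty\prec b/\sqrt n$ by the same two tools. Finally, $\Pi\le\sum_uL_u$, where $u$ runs over the columns of $U$.
\end{proof}

By (b), outside a negligible event $\Pi P\Pi$ has an inverse $K$ on the tangent space, with $\norm K_\infty\lesssim1/\omega$, and $\norm{P\Pi}_\infty\lesssim\sqrt\omega$. We extend $K$ by zero. The projection $P_+$ onto those matrices $Y$ in our subspace that satisfy $YU=0$ is then given by
\begin{equation}\label{eq:schur}
P-P_+=PKP,\qquad\text{so that}\qquad\Pi^\perp P\Pi^\perp-P_+=\Pi^\perp\Pc K\Pc\Pi^\perp.
\end{equation}

\section{Flatness is preserved by random constraints}\label{sec:cond}

Let $v_1,\dots,v_k$ be Haar distributed orthonormal vectors. We regard
\[
\nR_t=\{Y\in\nR:Yv_1=\dots=Yv_t=0\}
\]
as a space of Hermitian matrices on $\{v_1,\dots,v_t\}^\perp$, and we define $\omega_t$ by $1-\omega_t=(1-\omega)h_n/h_{n-t}$. Then
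\begin{equation}\label{eq:omega}
\omega_t=\omega-\frac{2t}n+o(\omega)\in[\omega/2,\omega],\qquad\omega_t-\omega_{t+1}=\frac{2(1-\omega_t)}{n-t}+O(n^{-2}).
\end{equation}

\begin{proposition}\label{prop:flat}
Let $0<\delta\le\varepsilon/100$ and $b=n^\delta\sqrt d$. Outside a negligible event, for all $t\le k$ the space $\nR_t$ has dimension $m-(h_n-h_{n-t})$ and is $b$-flat with respect to $\omega_t$.
\end{proposition}

The accumulated fluctuations of $\Xi$ can be as large as $\Xi$ itself. For this reason we work in Schatten norms of a large fixed order, where only constant factors are lost and Gronwall's lemma applies.

\begin{proof}
Fix $p\ge100/\delta$ and put $\alpha=n^{3/p+\delta/2}\sqrt d=o(b)$. Let $P_t$ be the projection onto $\nR_t$ and $\Pc_t=P_t-\omega_t\id$. Initially, $\norm{(\Pc_0)^\Gamma}_p+\norm{D(\Pc_0)}_p\lesssim\alpha$.

\emph{Step 1: The recursion.} Suppose that $\nR_t$ is $b$-flat. Write $v=v_{t+1}$ and $\Pc=\Pc_t$, and use the notation of Section~\ref{sec:prelim} with $U=v$. We call the step \emph{regular} if the operator norm bounds of Lemma~\ref{lem:basic} that involve $v$ hold with an additional factor $n^\delta$. An irregular step is negligible. In a regular step the dimension drops by $h_{n-t}-h_{n-t-1}$, and \eqref{eq:schur} gives
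\[
\Pc_{t+1}=\Pi^\perp(\Pc+\Delta_t)\Pi^\perp,\qquad\Delta_t=(\omega_t-\omega_{t+1})\id-\Pc K\Pc.
\]
We have $\Pi=L_v-vv^*\ip{vv^*}\cdot$ and $\EE_tL_v=\frac2{n-t}\id$. By \eqref{eq:square} and \eqref{eq:omega},
\begin{equation}\label{eq:delta}
\Delta_t=O(d^{-1})\Pc+O(n^{-2})\id-N_t+\omega_t^{-1}Y\ip Y\cdot-\Pc\nE\Pc,
\end{equation}
where the first two coefficients are deterministic and
\[
N_t=\omega_t^{-1}\Pc(L_v-\EE_tL_v)\Pc,\qquad Y=\Pc(vv^*),\qquad\nE=K-\omega_t^{-1}\Pi=-\omega_t^{-1}K\Pi\Pc\Pi.
\]
In an irregular step we define $\Delta_t$ by \eqref{eq:delta} with $Y=0$ and $\nE=0$.

Let $\Omega_t$ be the event that $\nR_0,\dots,\nR_t$ are $b$-flat and that the steps between them are regular. Put $S_t=\Pc_0+\sum_{s<t}1_{\Omega_s}\Delta_s$, with all operators extended by zero. If $\Omega_{t-1}$ holds and the next step is regular, then $\Pc_t$ is a compression of $S_t$, and we claim that
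\begin{equation}\label{eq:compare}
\norm{(\Pc_t)^\Gamma}_p\le\norm{S_t^\Gamma}_p,\qquad\norm{D(\Pc_t)}_p\le\norm{D(S_t)}_p+\alpha.
\end{equation}
The first inequality holds because $(\Pc_t)^\Gamma$ is a compression of $S_t^\Gamma$. For the second, note that $D(\Pi^\perp M\Pi^\perp)$ is a compression of $D(M)-\Psi_M(vv^*)$, and that $\norm{\Psi_M(vv^*)}_\infty\lesssim\norm{\Pi M\Pi}_\infty$. For $M=\Pc_s+\Delta_s$ this is $O(n^\delta b/n)$ in a regular step. These errors add up to $O(n^{1/p+\delta}bd/n)\le\alpha$ in the Schatten $p$-norm.

\emph{Step 2: The term $N_t$.} In this step and the next we condition on the past and assume $\Omega_t$. By Lemma~\ref{lem:lip}, $\tnorm{N_t^\Gamma}_p$ is at most $C/d$ times the corresponding norm of the matrix with rows $(x,u)$, columns $(y,w)$ and entries
\[
\sum_a\phi(x,y,a,g)\,\phi(u,w,a,h).
\]
If $g$ and $h$ are attached to opposite sides, the flattening is a composition of two flattenings of $\phi$ of norm $O(\sqrt d)$, each tensored with an identity. Its Schatten $p$-norm is therefore $O(n^{3/p}d)$. If both are attached to the rows, the flattening $M$ satisfies
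\[
M^TM=\sum_{u,h}(\id\otimes T_{uh})^T\,\Xi^2\,(\id\otimes T_{uh}),\qquad T_{uh}=(\phi(u,w,a,h))_{a,w}.
\]
Both $\sum T_{uh}^TT_{uh}$ and $\sum T_{uh}T_{uh}^T$ have norm $O(d)$. Thus the map applied to $\Xi^2$ has norm $O(d)$ on the Schatten classes of order $1$ and $\infty$, and by interpolation on all of them. This gives $\norm M_p\lesssim\sqrt d\norm\Xi_p$. The remaining flattening is symmetric to this one. Altogether,
\begin{equation}\label{eq:N1}
\tnorm{N_t^\Gamma}_p\lesssim d^{-1/2}(\norm\Xi_p+\alpha).
\end{equation}

Next, $\ip x{D(\Pc L_v\Pc)u}=2\ip{x\otimes v}{\Xi^2(u\otimes v)}$. Lemma~\ref{lem:lip} with exponent $2$, applied to the vectors $D(N_t)x$, yields $\EE_tD(N_t)^2\le Cd^{-2}\tr_2\Xi^4$, where $\tr_2$ is the partial trace over the second factor. The map $Z\mapsto\tr_2(\Xi Z\Xi)$ has norm $O(d)$ for the operator norm, and norm at most $b^2\le d^2$ for the nuclear norm. By interpolation and Lemma~\ref{lem:basic}(c),
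\begin{equation}\label{eq:N2}
\norm{\EE_tD(N_t)^2}_{p/2}\lesssim d^{-1+2/p}\norm\Xi_p^2,\qquad\norm{D(N_t)}_\infty\prec n^{2\delta}.
\end{equation}

\emph{Step 3: The other terms.} If $M$ is the second or the fourth term of \eqref{eq:delta}, then $M^\Gamma$ and $D(M)$ have operator norm $O(n^{2\delta}/d)$. If $M=\Pc\nE\Pc$, then by \eqref{eq:cs} they have operator norm $O(n^{2\delta}b^3/d^2)=O(n^{5\delta}d^{-1/2})$. So the sums over $t$ of the former terms, and by \eqref{eq:burk} the sum of the martingale parts of the latter, contribute $O(n^{6\delta})\le\alpha$ to $\tnorm{S_t^\Gamma}_p$ and $\tnorm{D(S_t)}_p$.

It remains to treat the drift $I(\nE)$, where $I$ is the linear map
\[
I(Z)=\EE_t[1_{\mathrm{reg}}\,\Pc\Pi Z\Pi\Pc]
\]
on random operators $Z$. We have $\EE_t\Pi\le\frac2{n-t}\id$, and $\norm{\Pc\Pi}_\infty^2\lesssim d/n$ in a regular step. Together with \eqref{eq:cs} and \eqref{eq:square} this gives
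\[
\norm{I(Z)}_\infty\lesssim\tfrac1n\tnorm Z_\infty,\qquad\norm{I(Z)}_1\lesssim\tfrac dn\tnorm Z_1,\qquad\norm{I(Z)^\Gamma}_\infty+\norm{D(I(Z))}_\infty\lesssim\tfrac dn\tnorm Z_\infty.
\]
The first two bounds imply $\norm{I(Z)^\Gamma}_2\lesssim\frac{\sqrt d}n\tnorm Z_2$ and $\norm{D(I(Z))}_1\lesssim\frac dn\tnorm Z_1$. We interpolate these with the third bound. By Lemma~\ref{lem:basic}(b), $\tnorm\nE_p\lesssim nd^{-2}z$ with $z=\norm\Xi_p+\norm{D(\Pc)}_p+\alpha$. Hence
\begin{equation}\label{eq:drift}
\norm{I(\nE)^\Gamma}_p\lesssim d^{-1-1/p}z,\qquad\norm{D(I(\nE))}_p\lesssim d^{-1}z.
\end{equation}

\emph{Step 4: Conclusion.} Let $x_t=\tnorm{S_t^\Gamma}_p$ and $y_t=\tnorm{D(S_t)}_p$. From \eqref{eq:burk} and \eqref{eq:delta}--\eqref{eq:drift} we obtain
\begin{align*}
x_t&\lesssim\alpha+\frac1d\sum_{s<t}(x_s+d^{-1/p}y_s)+\Big(\frac1d\sum_{s<t}x_s^2\Big)^{1/2},\\
y_t&\lesssim\alpha+\frac1d\sum_{s<t}(x_s+y_s)+d^{1/p}\Big(\frac1d\sum_{s<t}x_s^2\Big)^{1/2}.
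\end{align*}
Since $t\le d$, the numbers $w_t=x_t+d^{-1/p}y_t$ satisfy $w_t^2\lesssim\alpha^2+d^{-1}\sum_{s<t}w_s^2$. Gronwall's lemma gives $w_t\lesssim\alpha$. By \eqref{eq:compare} and Markov's inequality, the probability that flatness fails for the first time at $t$, after regular steps only, is $O(d(\alpha/b)^p)=O(n^{4-\delta p/2})$. Since $p$ is arbitrary, this proves the claim.
\end{proof}

The dimension formula for $t=k$ says that $\nR$ projects onto the whole tangent space of $(v_1,\dots,v_k)$. So this tangent space meets $\ker\nA$ trivially, which is the last assertion of Theorem~\ref{th:cert}.

\section{The certificate}\label{sec:cert}

We group $V=(v_1,\dots,v_k)$ into pairs $U_i=(u_i,w_i)$ and take independent uniform signs $s_i$. Then
\[
E=\sum_{i\le k/2}s_iE_i,\qquad E_i=u_iw_i^*+w_iu_i^*,
\]
has the distribution required in Theorem~\ref{th:cert}, and $Q=\id-VV^*$. Let $P_V$, $P_{(i)}$ and $P_{(ij)}$ be the projections onto the matrices in $\nR$ that annihilate all pairs, all pairs except $U_i$, and all pairs except $U_i$ and $U_j$, respectively. Let $\nF_i$ be the $\sigma$-algebra generated by $(U_j,s_j)_{j\ne i}$. Given $\nF_i$, the pair $U_i$ is Haar distributed in the complement of the other pairs.

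Put
\[
\bar\omega=\omega_k=(1-\kappa+o(1))\omega,\qquad\eta=d^{-1/2},\qquad\gamma=\eta+\sqrt{d/n}\le2n^{-\varepsilon/2}.
\]
We center each of the projections above by $\bar\omega$, which changes its flatness parameter by $O(1)$ only. Proposition~\ref{prop:flat} applies to all of them by exchangeability. Since $\delta$ is arbitrary there, we may use Lemma~\ref{lem:basic} conditionally, with $b$ replaced by $\sqrt d$. Define
\[
F_i=\bar\omega^{-1}\Pc_{(i)}(E_i),\qquad W_i=QF_iQ,\qquad W=\sum_is_iW_i.
\]

\begin{proposition}\label{prop:cert}
We have $\norm{F_i}_\infty\prec\eta$. Outside a negligible event, there is a certificate $Y^\sharp$ for $E$ with $\norm{Y^\sharp-E-W}_\infty\prec\eta$.
\end{proposition}

\begin{proof}
Condition on $\nF_i$ and write $P=P_{(i)}$ and $U=U_i$, with tangent projection $\Pi$. We realize $U$ as the polar factor of a Gaussian matrix $G$. Starting from $Z_0=(w_i,u_i)$, define
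\[
H_l=\bar\omega^{-1}\Pc(Z_l\odot U),\qquad Z_{l+1}=-(2-UU^*)H_lU.
\]
Then $Z_0\odot U=E_i$, $H_0=F_i$ and $Z_{l+1}\odot U=-\Pi H_l$. By Lemma~\ref{lem:basic}(b), outside a negligible event $\norm{Z_l\odot U}_2\le2d^{-l/4}$ for all $l$. Thus
\[
Y_i=\bar\omega^{-1}\sum_{l\ge0}P(Z_l\odot U)=E_i+\sum_{l\ge0}QH_lQ
\]
converges and belongs to $\nR$. The terms with $l\ge l_0$ on the right sum to $O(\eta^2)$, for some $l_0$ depending only on $\varepsilon$.

We show that $\norm{H_l}_\infty\prec\eta^2$ for each fixed $l\ge1$. Each $Z_l$ is an odd function of $G$. Moreover $\EE H_l=0$, since changing the sign of $u_i$ changes the sign of $H_l$. By Lemmas~\ref{lem:lip} and \ref{lem:basic}(a),
\begin{equation}\label{eq:Hl}
\Lip Z_l\prec\ell n^{-1/2}\quad\Longrightarrow\quad\norm{H_l}_\infty\prec\ell\eta.
\end{equation}
For $l=0$ this gives $\norm{F_i}_\infty\prec\eta$. For the differentials we have
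\[
\norm{dZ_{l+1}}_2\lesssim\norm{H_l}_\infty\norm{dU}_2+\bar\omega^{-1}\norm{\Pi\Pc(dZ_l\odot U)}_2+\bar\omega^{-1}\norm{\Pi\Pc(Z_l\odot dU)}_2.
\]
Under the hypothesis of \eqref{eq:Hl}, the first two terms are $O_\prec(\ell\eta n^{-1/2})$ by Lemma~\ref{lem:basic}(b). For $l=0$ the same holds for the third term, because $Z_0\odot dU$ lies in the tangent space. So $\Lip Z_1\prec\eta n^{-1/2}$.

For general $l$, let $\nu(Z)$ be the norm of the map $Z'\mapsto P(Z\odot Z')$. Since $\nu(G)\le\norm{P\Pi}_\infty\norm G_\infty\prec\sqrt{\omega n}$, Lemma~\ref{lem:lip} gives $\nu(Z_l)\prec\ell\sqrt\omega$. It also gives $\norm{Z_l}_\infty\prec\ell$. The third term is therefore at most
\[
\big(\bar\omega^{-1}\norm{\Pi P}_\infty\,\nu(Z_l)+\norm{Z_l}_\infty\big)\norm{dU}_2\prec\ell n^{-1/2}.
\]
By induction, \eqref{eq:Hl} applies with $\ell=\eta$ for every fixed $l\ge1$.

Thus $\norm{Y_i-E_i-W_i}_\infty\prec\eta^2$. These matrices do not depend on the signs. By the Khintchine inequality, the certificate $Y^\sharp=\sum s_iY_i$ satisfies $\norm{Y^\sharp-E-W}_\infty\prec\sqrt k\,\eta^2\le\eta$.
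\end{proof}

We next describe the effect of removing one pair. Functions of $W$ are taken on the range of $Q$ and extended by zero. Operators on $\nH_n$ are extended complex linearly to $\CC^{n\times n}$, by zero on antisymmetric matrices if $\FF=\RR$. Put
\[
R_t=e^{\ii tW}\quad(|t|\le\log n),\qquad\Phi=\bar d^{-1}\Psi_{P_V},\qquad\bar d=\bar\omega h_{n-k}/(n-k).
\]
For fixed $i$ we write $U=U_i$ and $F=F_i$, and we mark $\nF_i$-measurable counterparts by a prime:
\[
Q'=Q+UU^*,\quad P'=P_{(i)},\quad\Phi'=\bar d^{-1}\Psi_{P'},\quad W'=\bar\omega^{-1}\sum_{j\ne i}s_jQ'P_{(ij)}(E_j)Q',
\]
and $R_t'=e^{\ii tW'}$ on the range of $Q'$. The maps $\Phi,\Phi'$ are symmetric with respect to the trace form. They have norm $O(1)$ on all Schatten classes, because $P_V$ and $P'$ project onto subspaces of $\nR$. Flatness gives
\begin{equation}\label{eq:Phi}
\norm{\Phi(Q)-Q}_\infty\prec\eta,\qquad\norm{\Phi'(Q')-Q'}_\infty\prec\eta,\qquad\norm{\Phi'(B)}_\infty\prec\eta\norm B_1\ \text{ for all }B.
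\end{equation}

\begin{lemma}\label{lem:remove}
The following estimates hold uniformly for $s_i\in[-1,1]$.
\begin{enumerate}[(a)]
\item $\norm{W'}_\infty\prec1$ and $\norm{W-QW'Q}_\infty\prec\eta$.
\item Each of $R_t-R_t'$ and $\eta^{-1}(W_iR_t-FR_t')$ is the sum of a matrix of operator norm $O_\prec(\eta)$ and a matrix of nuclear norm $O_\prec(1)$. In particular, each has Frobenius norm $O_\prec(\eta\sqrt n)$.
\item If $B$ is $\nF_i$-measurable and $\norm B_1\le1$, then
\[
\norm{U^*B}_1\prec n^{-1/2},\qquad\norm{(R_t-R_t')B}_1\prec\eta,\qquad\norm{(R_t-R_t')FB}_1\prec\gamma\eta.
\]
\item $\norm{\Phi(R_t)-Q\Phi'(R_t')Q}_\infty\prec\eta$ and $\norm{\Phi(W_iR_t)}_\infty\prec\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $Q'E_jQ'=0$, each summand of $W'$ is $O_\prec(\eta)$, just as $F_j$ is. The Khintchine inequality gives $\norm{W'}_\infty\prec1$. Let $N$ be the compression of $P_{(ij)}-P_{(j)}$ to the matrices that annihilate $U_i$. It is $\nF_j$-measurable, and $0\le N\le\id$. By \eqref{eq:schur} and Lemma~\ref{lem:basic}(c), $\norm{D(N)}_\infty\prec1$. Hence $\norm{N^\Gamma}_\infty\prec1$ and $\norm{D(N^2)}_\infty\prec1$ by \eqref{eq:cs}. These quantities bound the flattenings of $N(g\odot h)$, so Lemma~\ref{lem:lip} gives $\norm{N(E_j)}_\infty\prec1/n$. The $j$-th summands of $W$ and $QW'Q$ differ by $\bar\omega^{-1}QN(E_j)Q=O_\prec(\eta^2)$. We apply the Khintchine inequality again and add $s_iW_i$.

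(b) We have $Q(W-W')=(W-QW'Q)-QW'UU^*$. Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
R_t-R_t'=\ii\int_0^tR_{t-\tau}(W-QW'Q)R_\tau'\,d\tau-\ii\int_0^tR_{t-\tau}W'UU^*R_\tau'\,d\tau-UU^*R_t'.
\end{equation}
This proves the claim for $R_t-R_t'$. Moreover, $W_iR_t-FR_t'=F(R_t-R_t')-UU^*FR_t$.

(c) By the singular value decomposition of $B$ and \eqref{eq:duhamel}, it suffices to show $|U^*x|\prec n^{-1/2}$ and $|U^*AFx|\prec n^{-1/2}$ for every $\nF_i$-measurable unit vector $x$ and contraction $A$. Note here that $n^{-1/2}\le\gamma\eta$. The first bound is standard. For the second we may assume that $A$ and $x$ have entries in $\FF$, and by symmetry it suffices to treat
\[
\operatorname{Re}u_i^*AFx=\bar\omega^{-1}\ip Y{E_i}-\operatorname{Re}u_i^*AE_ix,\qquad Y=P'((A^*u_i)\odot x).
\]
The last term is at most $|U^*x|$. With an orthonormal basis $(A_j)$ of the range of $P'$ we get $\norm Y_2^2\le\sum_j|u_i^*AA_jx|^2\prec d/n$. Hence $|Yu_i|\le\norm{\Pi P'}_\infty\norm Y_2\prec\omega$. Given $u_i$, the vector $w_i$ is uniform on a sphere, so $\ip Y{E_i}=2\operatorname{Re}w_i^*Yu_i\prec\omega n^{-1/2}$.

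(d) As in (a), formula \eqref{eq:schur}, Lemma~\ref{lem:basic}(c) and \eqref{eq:cs} give $\norm{\Phi(B)-Q\Phi'(B)Q}_\infty\prec\eta^2\norm B_\infty$ for all $B=QBQ$. In view of (b) and \eqref{eq:Phi}, it remains to show $\norm{\Phi'(FA)}_\infty\prec\eta^2$ for an $\nF_i$-measurable contraction $A$ over $\FF$ on the range of $Q'$. By Lemma~\ref{lem:lip} this norm is bounded by that of
\[
Cd^{-2}\Big(\sum_{y,w}\ip{x\odot y}{P'(w\odot u)}\,\phi(y,Aw,g,h)\Big)_{x,u}.
\]
For both factors, the flattenings with one index against three have norm $O(\sqrt d)$. If $g$ and $h$ are attached to opposite sides, the flattening of the sum is a composition of two of these. If they are attached to the same side, it is a composition of one of these with the flattening $(y,w\mid g,h)$ of the second factor, whose norm is $O(1)$. So all flattenings of the sum are $O(d)$, and the claim follows.
\end{proof}

\section{The spectrum of the certificate}\label{sec:spec}

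By invariance, the conditional covariance of $E_i$ given $\nF_i$ is $2/(h_{n-k+2}-1)$ times the projection onto the traceless matrices. By \eqref{eq:square}, the conditional covariance of $F$ is therefore
\begin{equation}\label{eq:cov}
c\big((1-2\bar\omega)P'+\bar\omega^2\id-Y_0\ip{Y_0}\cdot\big),\qquad c=\frac2{\bar\omega^2(h_{n-k+2}-1)}\lesssim d^{-2},
\end{equation}
for some $Y_0$ with $\norm{Y_0}_2\le1$. Define $\sigma^2=kc\bar d/2$. For $\nF_i$-measurable contractions $A$ we obtain
\begin{equation}\label{eq:FAF}
\EE(FAF\mid\nF_i)=\frac{2\sigma^2}k\big(\Phi'(A)+O(\gamma)\big)
\end{equation}
in operator norm. Moreover $\sigma^2=(1+o(1))k/(\bar\omega n)$, so that
\[
2\sigma\longrightarrow\mu_*:=\sqrt{2\kappa/(1-\kappa)}.
\]
Let $\varrho$ be the semicircle law on $[-2\sigma,2\sigma]$. Its characteristic function $J$ satisfies
\[
\dot J(t)=-\sigma^2\int_0^tJ(\tau)J(t-\tau)\,d\tau.
\]

We write $\partial_i=\partial/\partial s_i$, and we let $\EE^{(i)}$ be the expectation under which $s_i$ is uniform on the interval $[-1,1]$. Then $\EE s_if=\EE^{(i)}\partial_if$ for smooth $f$. We call a random matrix $B=QBQ$ that depends smoothly on $s$ \emph{stable} if $\norm B_1\lesssim1$ and if for each $i$ there is an $\nF_i$-measurable $B'$ with $\norm{B'}_1\lesssim1$ and
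\[
\norm{B-B'}_1\prec\sqrt\gamma\qquad\text{uniformly for }s_i\in[-1,1].
\]
For stable $B$ we define
\[
h_B(t)=\EE\tr B(R_t-J(t)Q),\qquad r_B(t)=\sum_i\EE^{(i)}\tr\big((\partial_iB)W_iR_t\big).
\]
Finally, let $\zeta(t)=\EE\norm{\Phi(R_t)-J(t)Q}_\infty$.

\begin{lemma}\label{lem:sd}
Let $B$ be stable. Then
\begin{equation}\label{eq:cavity}
\sum_i\EE^{(i)}\tr(BW_iR_tW_i)=\sigma^2\,\EE\tr B\Phi(R_t)+O_\prec(\sqrt\gamma),
\end{equation}
and for $0\le t\le\log n$,
\begin{equation}\label{eq:volterra}
|h_B(t)|\le\int_0^t|r_B|+C\int_0^t\!\int_0^\tau(|h_B|+\zeta)+O_\prec(\sqrt\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Since $B$ and $R_t$ are supported on the range of $Q$, we may replace $W_i$ by $F$. Stability and Lemma~\ref{lem:remove}(c) give
\[
\tr(BFR_tF)=\tr(B'FR_t'F)+O_\prec(\sqrt\gamma\,\eta^2).
\]
We take the conditional expectation by means of \eqref{eq:FAF}. By stability and Lemma~\ref{lem:remove}(d), $\tr B'\Phi'(R_t')=\tr B\Phi(R_t)+O_\prec(\sqrt\gamma)$. Summation over $i$ proves \eqref{eq:cavity}.

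Integration by parts in the signs yields
\[
\frac d{dt}\EE\tr BR_t=\ii\sum_i\EE s_i\tr(BW_iR_t)=\ii r_B(t)-\int_0^t\sum_i\EE^{(i)}\tr(R_{t-\tau}BW_iR_\tau W_i)\,d\tau.
\]
The matrix $R_{t-\tau}B$ is stable by Lemma~\ref{lem:remove}(c). We apply \eqref{eq:cavity} to it, replace $\Phi(R_\tau)$ by $J(\tau)Q$, and subtract the equation for $J$. The result is
\[
\dot h_B(t)=\ii r_B(t)-\sigma^2\int_0^tJ(\tau)h_B(t-\tau)\,d\tau+O\Big(\int_0^t\zeta\Big)+O_\prec(\sqrt\gamma).
\]
Since $h_B(0)=0$, this implies \eqref{eq:volterra}.
\end{proof}

Operator norms can be detected by stable matrices, as follows. For a Hermitian matrix $T$ on the range of $Q$, a fixed $x\in\RR$ and $1\le\theta\le n^{o(1)}$, put
\[
\rho(T)=\frac{e^{\theta T}}{e^{\theta x}+\tr e^{\theta T}}.
\]
We use the same notation on the range of $Q'$.

\begin{lemma}\label{lem:gibbs}
Let $T'$ be Hermitian and $\nF_i$-measurable, with $\norm{T'}_\infty\prec1$ and $\norm{T-QT'Q}_\infty\prec\eta$. Then $\norm{\rho(T)-\rho(T')}_1\prec\sqrt\eta$.
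\end{lemma}

\begin{proof}
Add one dimension on which both $T$ and $T'$ act as $x$. Then $\rho(T)$ and $\rho(T')$ extend to Gibbs states $\rho$ and $\rho'$. For a state $\pi$ let $f(\pi)=\theta\tr\pi T+S(\pi)$, where $S$ is the von Neumann entropy, and define $f'$ in the same way with $T'$. The difference $f(\rho)-f(\pi)$ is the relative entropy of $\pi$ with respect to $\rho$, so it is at least $\frac12\norm{\pi-\rho}_1^2$ by Pinsker's inequality. Likewise, $\rho'$ maximizes $f'$.

Let $\pi$ be the normalized compression of $\rho'$ to the complement of $U$. Then $\norm{\pi-\rho'}_1\prec n^{-1/2}$ by Lemma~\ref{lem:remove}(c), and Fannes' inequality gives $|S(\pi)-S(\rho')|\prec n^{-1/2}$. (For both entropy inequalities see \cite[Chapter 5]{Wat}.) Up to errors $O_\prec(\eta)$ we thus have $f(\pi)=f'(\rho')\ge f'(\rho)=f(\rho)$. Hence $\norm{\pi-\rho}_1^2\prec\eta$.
\end{proof}

\begin{proposition}\label{prop:local}
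For $|t|\le(\log n)^{1/3}$ we have $\zeta(t)\le\exp(-\frac12\sqrt{\log n})$.
\end{proposition}

\begin{proof}
We may assume $t\ge0$. Let $T$ be one of the four matrices $\pm(\Phi(\cos tW)-J(t)Q)$ and $\pm\Phi(\sin tW)$. Let $\rho=\rho(T)$ with $x=0$ and $\theta=\exp(\sqrt{\log n})$. The variational principle used in the last proof gives
\[
\max(\lambda_{\max}(T),0)\le\tr\rho T+\theta^{-1}\log(n+1).
\]
By Lemmas~\ref{lem:remove}(d) and \ref{lem:gibbs}, $\rho$ is stable, with a counterpart $\rho'\ge0$. Then $B=\Phi(\rho)$ is stable as well. Indeed, $\Phi'-\Phi$ is completely positive, so by \eqref{eq:Phi} and Lemma~\ref{lem:remove}(c),
\[
\norm{(\Phi'-\Phi)(\rho')}_1=\tr\rho'(\Phi'(Q')-\Phi(Q))\prec\eta.
\]
Next, $\norm{\partial_i\rho}_1\le2\theta\norm{\partial_iT}_\infty\prec\eta$. Hence Lemma~\ref{lem:remove}(d) gives
\[
r_B(\tau)=\sum_i\EE^{(i)}\tr\big((\partial_i\rho)\,\Phi(W_iR_\tau)\big)\prec k\eta^3\le\eta.
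\]
Finally, $h_B(\tau)=\EE\tr\rho(\Phi(R_\tau)-J(\tau)Q)+O_\prec(\eta)$. Up to $O_\prec(\eta)$ we therefore have $|h_B(\tau)|\le\zeta(\tau)$ and $\EE\tr\rho T\le|h_B(t)|$. Summing \eqref{eq:volterra} over the four choices of $T$, we get
\[
\zeta(t)\le C\theta^{-1}\log n+C\int_0^t\!\int_0^\tau\zeta.
\]
Gronwall's lemma gives $\zeta(t)\le Ce^{Ct}\theta^{-1}\log n$.
\end{proof}

By \eqref{eq:Phi} we have $\tr\Phi(R_t)=\tr R_t+O_\prec(\eta n)$. So Fourier inversion shows that for every smooth compactly supported $f$,
\begin{equation}\label{eq:global}
\frac1n\tr f(W)-\int f\,d\varrho\longrightarrow0\quad\text{in probability.}
\end{equation}

\begin{proposition}\label{prop:edge}
For every $x>\mu_*$, the probability that $\norm W_\infty\ge x$ tends to zero.
\end{proposition}

\begin{proof}
Since $-W$ has the same distribution as $W$, it suffices to consider the largest eigenvalue. Choose $\mu_*<x_0<x_1<x$, and let $\rho=\rho(W)$ with $\theta=\log^2n$. Denote the eigenvalues of $W$ and $\rho$ by $\lambda_a$ and $\rho_a$. If $\lambda_a\le x_1$, then $\rho_a\le e^{-\theta(x-x_1)}$, which is smaller than every power of $n$. Hence
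\begin{equation}\label{eq:lower}
\EE\tr\rho W\ge x_1\EE\tr\rho-o(1).
\end{equation}
On the other hand, $\EE\tr\rho W=\sum_i\EE^{(i)}\tr(W_i\partial_i\rho)$. In an eigenbasis of $W$,
\[
\tr(W_i\partial_i\rho)=\sum_{a,c}|(W_i)_{ac}|^2\,\frac{\rho_a-\rho_c}{\lambda_a-\lambda_c}-\theta(\tr\rho W_i)^2,
\]
where the quotient means $\theta\rho_a$ if $\lambda_a=\lambda_c$. For $\lambda_a\ge\lambda_c$ the quotient is at most $\rho_a\min(\theta,(\lambda_a-\lambda_c)^{-1})$.

Fix a smooth function $0\le\chi\le1$ supported in $(-x_0,x_0)$ that equals one near $[-\mu_*,\mu_*]$, and put
\[
f(y)=\frac{\chi(y)}{x_1-y}+\theta(1-\chi(y)).
\]
If $\lambda_a\ge\max(\lambda_c,x_1)$, the quotient is at most $\rho_af(\lambda_c)$. The pairs with both eigenvalues below $x_1$ contribute $o(1)$ in total. Thus
\[
\EE\tr\rho W\le2\sum_i\EE^{(i)}\tr(\rho W_if(W)W_i)+o(1).
\]

The matrix $\rho$ is stable by Lemmas~\ref{lem:remove}(a) and \ref{lem:gibbs}. Write $f-\theta$ as a Fourier integral. The frequencies $|t|>(\log n)^{1/3}$ give a function that is uniformly $o(1)$, because $\chi$ is smooth. Its contribution is $o(1)$, by positivity of $\rho$ and \eqref{eq:cavity} with $t=0$. To the constant $\theta$ and the remaining frequencies we apply \eqref{eq:cavity} and Proposition~\ref{prop:local}. This gives
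\[
\EE\tr\rho W\le2\sigma^2\int\frac{d\varrho(y)}{x_1-y}\ \EE\tr\rho+o(1)\le2\sigma\,\EE\tr\rho+o(1).
\]
Comparison with \eqref{eq:lower} shows $\EE\tr\rho\to0$. It remains to note that $\lambda_{\max}(W)\ge x$ implies $\tr\rho\ge1/2$.
\end{proof}

\section{Optimality of the certificate}\label{sec:opt}

Two certificates differ by an element of the range of $P_V$. We show that this space is almost orthogonal to all centered functions of $W$. Put $C_t=R_t-J(t)Q$ and $C_t'=R_t'-J(t)Q'$.

\begin{proposition}\label{prop:orth}
We have $\EE\norm{P_VC_t}_2^2=o(n)$, uniformly for $t$ in bounded sets.
\end{proposition}

\begin{proof}
We may assume $t\ge0$. By \eqref{eq:volterra}, Proposition~\ref{prop:local} and Gronwall's lemma, $h_B(t)\to0$ whenever $B$ is stable and $\sup_{\tau\le t}|r_B(\tau)|\to0$. We use this twice.

\emph{Step 1.} Let $(A_j)$ now be an orthonormal basis of the range of $P_V$. On complex matrices define the positive operator
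\[
\nT=\frac1d\sum_{j,l}A_lA_j\ip{A_lA_j}\cdot,\qquad\text{so that}\qquad\ip Z{\nT Z}=\frac1d\sum_l\norm{P_V(A_lZ)}_2^2.
\]
Define $\nT'$ in the same way, after extending $(A_j)$ to a basis of the range of $P'$. Then $0\le\nT\le\nT'\le C\id$. At most $4n$ basis elements have been added, so Bessel's inequality gives
\begin{equation}\label{eq:TT}
\ip Z{(\nT'-\nT)Z}\le8nd^{-1}\norm Z_\infty^2.
\end{equation}
Moreover, $\tr\nT'\lesssim nd$ and
\[
\norm{\nT'}_2^2=d^{-2}\sum_{j,l,j',l'}|\tr(A_jA_lA_{l'}A_{j'})|^2=d^{-2}\tr\Psi_{P'}^4\prec d^2+n.
\]
For the last step, note that $\Psi_{P'}$ has norm $O(d)$ and squared Frobenius norm at most $nd$, and that by flatness all but one of its eigenvalues are $O_\prec(\sqrt d)$.

The matrix $B=(\nT C_t)^*/n$ is stable by \eqref{eq:TT} and Lemma~\ref{lem:remove}(b). The matrices $A_jR_\tau'$ are orthonormal, and there are at most $nd$ of them. So \eqref{eq:cov} gives
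\[
\EE\big(\ip{FR_\tau'}{\nT'(FR_\tau')}\mid\nF_i\big)\lesssim d^{-2}\big(\sqrt{nd}\,\norm{\nT'}_2+\omega^2\tr\nT'\big)\prec\gamma\eta^2n.
\]
By Lemma~\ref{lem:remove}(b), $\EE^{(i)}\ip{W_iR_\tau}{\nT(W_iR_\tau)}$ obeys the same bound. From \eqref{eq:cov} we also get
\begin{equation}\label{eq:dR}
\EE^{(i)}\norm{\partial_iR_t}_2^2\le t^2\,\EE\norm F_2^2\lesssim t^2\eta^2n.
\end{equation}
The Cauchy--Schwarz inequality now yields $r_B(\tau)\prec k\eta^2\sqrt\gamma\le\sqrt\gamma$. Therefore $\EE\ip{C_t}{\nT C_t}=nh_B(t)=o(n)$. By \eqref{eq:TT} and Lemma~\ref{lem:remove}(b), also $\EE\ip{C_t'}{\nT'C_t'}=o(n)$, uniformly for bounded $t$.

\emph{Step 2.} Let $B=(P_VC_t)^*/n$. Since $U$ is Haar distributed given $\nF_i$, formula \eqref{eq:schur} gives
\[
\norm{(P'-P_V)C_t'}_2\prec\omega^{-1/2}\norm{\Pi P'C_t'}_2\prec(\omega n)^{-1/2}\norm{C_t'}_2\lesssim\eta\sqrt n.
\]
Together with Lemma~\ref{lem:remove}(b), this shows that $B$ is stable. Since $P_VE_i=0$, we have $P_VF=0$. Hence $P_V(W_iR_\tau)$ differs from $P_V(FC_\tau')$ by $O_\prec(\eta^2\sqrt n)$ in Frobenius norm. By \eqref{eq:cov} and Step 1,
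\[
\EE\norm{P_V(FC_\tau')}_2^2\le\EE\norm{P'(FC_\tau')}_2^2\lesssim d^{-1}\EE\ip{C_\tau'}{\nT'C_\tau'}+d^{-2}\omega^2m=o(\eta^2n).
\]
With \eqref{eq:dR} we obtain $r_B(\tau)=o(k\eta^2)=o(1)$. Thus $\EE\norm{P_VC_t}_2^2=nh_B(t)=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cert}]
The last assertion was shown at the end of Section~\ref{sec:cond}. Propositions~\ref{prop:cert} and \ref{prop:edge} give $\mu(E)\le\mu_*+o(1)$ in probability.

For the lower bound fix $0<x<\mu_*$. Choose a smooth odd function $f\ne0$ with compact support in $\{x<|y|<\mu_*\}$ that is nonnegative on the positive axis. Since $\int f\,d\varrho=0$, we can write $f(W)=\int\hat f(t)C_t\,dt$ with an integrable function $\hat f$. Proposition~\ref{prop:orth} and dominated convergence give $\EE\norm{P_Vf(W)}_2=o(\sqrt n)$.

Suppose that $Y$ is a certificate with $\norm{Y-E}_\infty\le x$. Then $Y-Y^\sharp$ lies in the range of $P_V$. With probability tending to one, it has Frobenius norm $O(\sqrt n)$, and so
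\[
x\tr|f|(W)\ge\tr f(W)(Y-E)=\tr f(W)(Y^\sharp-E)+o(n)=\tr Wf(W)+o(n).
\]
On the other hand, $\int(yf(y)-x|f(y)|)\,d\varrho(y)$ has a positive limit. By \eqref{eq:global}, the probability that such a $Y$ exists tends to zero.
\end{proof}

\end{document}
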